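# The critical cooling rate for computing the range of optimal decisions on a fine grid

Claude

*Autonomous unpublished manuscript*

**Keywords:** Global robustness; Class of utility functions; Optimal decisions; Discretization; Simulated annealing; Running time

## Abstract

The lowest optimal decision over a class of unimodal utility functions with bounds on their values can be computed by simulated annealing on a grid of mesh $1/j$, changing one value at a time. We ask how fast this algorithm may be cooled when $j$ is large. We consider smooth, strictly log-concave predictive densities and a family of bounds that includes Abraham's dam example. The algorithm starts at random near a utility whose optimal decision is already low, but which lies above or below a plateau of the extremal utility.

In this setting, the critical exponent for the inverse temperatures $\beta_n=n^\alpha$ is $3/5$. If $1/3<\alpha<3/5$, a fixed small accuracy is reached after $j^{2/(1-\alpha)+o(1)}$ iterations. If $\alpha>3/5$, with probability tending to one it is never reached. The best running time over all schedules has order $j^3$.

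## 1. Introduction

A decision maker can seldom specify a utility function exactly. An assessment usually gives bounds on a few of its values and some information on its shape. In global Bayesian robustness [2], one then reports the range of the optimal decisions over all utilities compatible with the assessment. An algorithm that stops short of the ends of this range makes the analysis look more robust than it is.

**Example 1.** The height $d$ of a dam is chosen before the peak water level $Y$ is known. The utility $u(d-Y)$ is greatest when $d=Y$, is monotone on each side, and is known to lie in given intervals at a few points.

Abraham [1] computes the lowest optimal decision in such problems by simulated annealing over piecewise linear utilities with mesh $1/j$. Each iteration proposes a new value at one grid point, uniformly among the admissible values. He proves convergence for a logarithmic inverse temperature $\beta_n$, and reports that $\beta_n=n$ gave the same numerical results. He also remarks that the constraints on values and on shape work against each other.

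These observations raise a question. When the grid is refined, how fast may this algorithm be cooled, and how many iterations does it need? We answer it under assumptions $(H_1)$–$(H_4)$ below. They require a smooth, strictly log-concave density, bounds for which the extremal utility has a plateau just left of its mode, and a random start with a low optimal decision that lies above or below this plateau. Polynomial cooling then changes from success to permanent failure at the exponent $3/5$. In particular, $\beta_n=n$ fails. A constant inverse temperature proportional to $j$ needs order $j^3$ iterations, and no schedule does better.

Earlier work does not, to our knowledge, determine these rates. Hajek's criterion [3] concerns energy barriers in a fixed finite space. The convergence theorems for fast cooling in [4–6] require proposals that can reach the whole space in one step. The polynomial bound of Kalai and Vempala [7] uses hit-and-run in arbitrary directions. For moves along coordinates, Kook and Vempala [8] bound the spectral gap for the uniform distribution on a convex body. For monotone sequences, sharp mixing times are known for the uniform distribution [9,10] and for a heat-bath chain with constant bias [11]. Lower bounds valid for general schedules are known for some combinatorial problems [12].

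Our proofs use the free energy method for annealing [13], path arguments of the kind used for Markov chains and particle systems [14,15], and linear test functions as in [16]. The main additional step is Lemma 10. It deals with the two values at the ends of the plateau, whose moves are almost always rejected. It is needed to pass from $\alpha=1/2$ to $\alpha=3/5$.

Section 2 describes the class and the algorithm. Section 3 gives the assumptions and identifies the extremal utility. The running times are stated in Section 4. Proofs are given in Section 5, and Section 6 discusses the scope of the results.

## 2. The class of utility functions and the algorithm

Let $-1=r_1<\dots<r_K=1$ be rational *assessed points*, one of which is $0$. Let $0\le a_k\le b_k\le1$, with $a_k=b_k=0$ at the point $-1$ and $a_k=b_k=1$ at the point $0$. The class $\mathcal U$ consists of the continuous functions $u:[-1,1]\to[0,1]$ that are nondecreasing on $[-1,0]$, nonincreasing on $[0,1]$, and satisfy $a_k\le u(r_k)\le b_k$ for all $k$.

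Let $Y$ have density $f$ on $[0,1]$. Denote by $V(u)$ the smallest maximizer over $d\in[0,1]$ of $\int u(d-y)f(y)\,dy$. We wish to compute
$$d^-=\inf_{u\in\mathcal U}V(u).$$

**Example 1 (Cont.).** In [1], $Y$ has the Beta$(5,7)$ distribution and the bounds are those of Table 1.

*Table 1. Bounds for the utility in Example 1.*

| $r_k$ | $-1$ | $-0.5$ | $-0.25$ | $0$ | $0.5$ | $1$ |
|---|---|---|---|---|---|---|
| $a_k$ | 0 | 0.1 | 0.6 | 1 | 0.6 | 0.4 |
| $b_k$ | 0 | 0.3 | 0.9 | 1 | 0.8 | 0.6 |

Let $j$ tend to infinity along the integers for which every $jr_k$ is an integer. We identify a utility that is linear between the points $l/j$ with its values $x_l=u(l/j)$. The values $x_{-j}=0$ and $x_0=1$ are fixed. The other $p=2j-1$ indices are called *sites*, and their admissible values form a polytope $E\subset\mathbb R^p$. Let $\lambda$ be the uniform distribution on $E$. The *fibre* of $x$ at site $l$ is the segment of points of $E$ that differ from $x$ only at $l$. Its length is $\ell_l=\ell_l(x)$.

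Given $X_{n-1}=x$, the algorithm of [1] proceeds as follows.

1. Choose a site uniformly, and draw $y$ uniformly from the fibre of $x$ at that site.
2. Set $X_n=y$ with probability $\min\{1,e^{-\beta_n(V(y)-V(x))}\}$. Otherwise set $X_n=x$.

We suppose that $V$ is evaluated exactly. Since the best value visited is retained, the running time for accuracy $\varepsilon$ is
$$T_\varepsilon=\inf\{n:V(X_n)\le d^-+\varepsilon\}.$$

## 3. The extremal utility function

Let $r''<r'<0$ be the last two assessed points before $0$, with bounds $[a'',b'']$ and $[a',b']$. Put $\theta=b'$, and define the step function $u^*$ by $u^*(0)=1$ and
$$u^*(r)=\theta\wedge\min\{b_k:r\le r_k\le0\}\quad(r<0),\qquad u^*(r)=\max\{a_k:r_k\ge r\}\quad(r>0).$$
It has a plateau of height $\theta$ on $(r',0)$. The derivative of the expected utility is
$$H(u,d)=\int_{-1}^1u(r)f'(d-r)\,dr .$$
We make the following assumptions.

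**$(H_1)$** The density $f$ vanishes outside $(0,1)$ and has a Lipschitz derivative on $\mathbb R$. On $(0,1)$, $\log f$ is strictly concave. The mode of $f$ is denoted by $m$.

**$(H_2)$** The polytope $E$ has nonempty interior, $b''<a'$ and $\theta<1$.

**$(H_3)$** There is an interval $I=[d_0,d_1]\subset(m+r',m)$ such that $H(u^*,d_0)>0>H(u^*,d_1)$ and
$$0<f(d-r'')<f(d)<f(d-r')\qquad(d\in I).$$

For $0<s<1$, write $\{u\ge s\}=[A_s,A'_s]$. We call $A_s$ and $A'_s$ the left and right *edges* of level $s$. Their counterparts for $u^*$ are as follows.

- For $s<\theta$, $A_s^*$ is the last $r_k<0$ with $b_k<s$.
- For $s>\theta$, $A_s^*=0$.
- $A_s'^*$ is the last $r_k\ge0$ with $a_k\ge s$.

The *excess* at $d$ is $f(d-A_s)-f(d-A_s^*)$ for the left edge and $f(d-A_s'^*)-f(d-A'_s)$ for the right edge. Sets of edges are measured by Lebesgue measure in $s$ on each side. We write $F\asymp G$ when $F/G$ lies between two positive constants, or both vanish.

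**Proposition 2.** *Assume $(H_1)$–$(H_3)$.*

*(i) For $u\in\mathcal U$ and $d\in I$, all excesses are nonnegative, and their integral is $H(u,d)-H(u^*,d)$.*

*(ii) There is an open interval $I'\supset I$ such that, for $d\in I'$ and $u\in\mathcal U$ with $V(u)\in I'$,*
$$H(u,d)\asymp V(u)-d,\qquad H(u^*,d)\asymp d^--d. \tag{3.1}$$
*Moreover, $d^-\in(d_0,d_1)$ and $\min_EV=d^-+O(1/j)$.*

**Example 1 (Cont.).** Here $m=0.4$, $r''=-0.5$, $r'=-0.25$ and $\theta=0.9$. For $d<0.5$,
$$H(u^*,d)=0.6f(d+0.5)-0.3f(d).$$
The decreasing ratio $f(d+0.5)/f(d)$ is about $0.547$ at $d=0.19$ and equals $1/2$ at $d\approx0.193$. The decreasing ratio $f(d+0.25)/f(d)$ is about $1.11$ at $d=0.27$. Thus the assumptions hold with $I=[0.19,0.27]$, and $d^-\approx0.193$.

## 4. The running time

Call $u_0\in\mathcal U$ *trapped* if $V(u_0)<d_1$ and either
$$u_0(\xi)<\theta\ \text{ for some }\xi\in(d_1-m,0),\qquad\text{or}\qquad u_0(\xi)>\theta\ \text{ for some }\xi\in(r',d_0-m).$$
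Such utilities exist: lower the plateau of $u^*$ slightly and take a close continuous approximation.

**$(H_4)$** $X_0$ is uniform on $\{x\in E:\|x-u_0\|_\infty\le\eta\}$, where $u_0$ is trapped. The fixed number $\eta>0$ is small enough that $|u_0(\xi)-\theta|\ge2\eta$ and that $V\le v$ on this set, for some $v<d_1$ independent of $j$.

**Theorem 3.** *Assume $(H_1)$–$(H_4)$, and let $\beta_n=n^\alpha$. For every sufficiently small fixed $\varepsilon>0$, as $j\to\infty$:*

*(i) if $1/3<\alpha<3/5$, then $\log T_\varepsilon/\log j\to2/(1-\alpha)$ in probability;*

*(ii) if $\alpha>3/5$, then $\Pr(T_\varepsilon=\infty)\to1$.*

**Theorem 4.** *Assume $(H_1)$–$(H_4)$, and fix a sufficiently small $\varepsilon>0$.*

*(i) If $N_j=o(j^3)$, then $\Pr(T_\varepsilon\le N_j)\to0$ for every schedule $\beta_n\ge0$, even one that depends on $j$ and on the past of the chain.*

*(ii) For every $\delta>0$ there are $B$ and $C$ such that the constant schedule $\beta_n=Bj$ gives $\limsup_j\Pr(T_\varepsilon>Cj^3)\le\delta$.*

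*(iii) For the schedule $\beta_n=\log(n+e)/C_j$ with $C_j>2p$, used in [1], $\Pr(T_\varepsilon\le e^j)\to0$.*

The exponent $3/5$ has a simple explanation. The algorithm tries to raise the values to the left of $V-m$ and to lower those to the right. The two groups meet and form a plateau, in general at the wrong height. The plateau can then move only through proposals that increase $V$.

Two effects limit its displacement per iteration. Motion must spread through order $j$ values, which gives the limit $1/(j^2\beta)$. The value at the leading end has a long fibre and a small acceptance probability, which gives the limit $j/\beta^2$. These limits cross at $\beta=j^3$, where both equal $j^{-5}$. This happens at time $j^{3/\alpha}$, so for $1/2<\alpha<1$ the total distance available has order $j^{3/\alpha-5}$.

**Example 1 (Cont.).** For $j=20$, let $x^*$ interpolate $u^*$. Then $H(x^*,0.20)\approx0.195$ and $H(x^*,0.25)\approx-0.154$. Linear interpolation, as used in [1], puts the optimal decision at $0.228$. The annealing run in [1] returned $0.2408$, so it stopped short of the optimum. Our theorems are asymptotic and make no claim about that particular run.

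## 5. Auxiliary results and proofs

Throughout, $j$ is large, and $c,C$ are positive constants independent of $j$, $n$ and the temperature. The set in $(H_4)$ contains a copy of $E$ scaled by $\eta/2$ about the interpolant of $u_0$. Hence $X_0$ has $\lambda$-density at most $e^{Mj}$, with $M=2\log(2/\eta)$. We also use $\sum_l\ell_l\le C$.

### 5.1. The effect of one move

**Proof (Proposition 2).** Writing $u$ as the integral of the indicators of its level sets gives
$$H(u,d)=\int_0^1[f(d-A_s)-f(d-A'_s)]\,ds,$$
and likewise for $u^*$. The minimum of $f$ on an interval is attained at an endpoint. For $s>\theta$ we have $A_s\in[r',0]$. For $s<\theta$ we have $A_s\in[A_s^*,0]$ and $f(d-A_s^*)\le f(d-r'')<f(d)$. Finally, $A'_s\ge A_s'^*\ge0$ and $d<m$. Together with $(H_3)$, this proves (i).

For (ii) we quantify the classical argument for log-concave densities [17]. Put
$$\chi(r)=f'(d-r)-f(d-r)f'(d)/f(d).$$
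Then $\chi\le0$ for $r\le0$ and $\chi\ge0$ for $r\ge0$, and
$$f(d)\,\partial_d\frac{H(u,d)}{f(d)}=\int_0^1[\chi(A_s)-\chi(A'_s)]\,ds\le0 .$$
For $b''<s<a'$ we have $A_s\in[r'',r']$, where $\chi\le-c$ if $d$ is near $I$. Thus $H(u,\cdot)/f$ is nonincreasing on $(0,1)$ and has slope at most $-c$ near $I$. The same holds for $u^*$. Also $|\partial_dH|\le C$.

By (i), $V(u)$ is at least the zero of $H(u^*,\cdot)$ in $I$. The interpolant of $u^*$ belongs to $E$ and is within $O(1/j)$ of $u^*$ in $L^1$. Hence that zero is $d^-$, and (ii) follows. $\square$

Let $w_l(d)=\partial H(x,d)/\partial x_l$, the integral of $f'(d-\cdot)$ against the hat function at $l/j$. For $d,d'\in I'$,
$$w_l(d)=j^{-1}f'(d-l/j)+O(j^{-2}),\qquad |w_l(d)-w_l(d')|\le Cj^{-1}|d-d'|. \tag{5.1}$$
Moreover, $w_l(d)\ge0$ if $(l-1)/j\ge d-m$, and $w_l(d)\le0$ if $(l+1)/j\le d-m$.

If $V(x)\le d_1+o(1)$ and $\sum_l|y_l-x_l|=o(j)$, then (3.1) gives $V(y)\in I'$ and
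$$V(y)-V(x)\asymp H(y,V(x))=\sum_lw_l(V(x))(y_l-x_l). \tag{5.2}$$
Say that site $l$ *prefers down* if $w_l(V(x))>0$, and *prefers up* if $w_l(V(x))<0$. Moves in the preferred direction are always accepted. At inverse temperature $\beta$, put
$$\gamma=\beta/j,\qquad \gamma_l=\beta|w_l(V(x))|\le C\gamma .$$
By (5.1) and (5.2), $\gamma_l$ varies along its fibre by a factor $1+O(1/j)$. The absolute slope of $\beta V$ along that fibre is therefore $\asymp\gamma_l$.

Let $\mu_l$ be the mean displacement of $x_l$ when site $l$ is chosen. If $l$ is not assessed and $w_l(V(x))\ge0$, only upward moves can be rejected. Hence
$$\mu_l\le\tfrac12(x_{l-1}-2x_l+x_{l+1}). \tag{5.3}$$
The reverse inequality holds if $w_l(V(x))\le0$.

Put $q=jr'$, and call $-1$ and $q+1$ the *end sites*. Suppose $V(x)\le d_1$, and fix $\xi_1\in(d_1-m,0)$. All sites between $j\xi_1$ and $-1$ prefer down, with $\gamma_l\asymp\gamma$. If $x_{-1}\le\theta-\delta$, its fibre has length at least $\delta$. In one iteration, therefore,
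$$\mathbb E(\Delta x_{-1})_+\le\frac1{p\delta}\int_0^\infty te^{-c\gamma t}\,dt\le\frac{Cj}{\delta\beta^2}. \tag{5.4}$$
Also, for $u\in\mathcal U$,
$$u(\xi_1)\le\theta-\delta\quad\Longrightarrow\quad V(u)\ge d^-+c\delta. \tag{5.5}$$
Indeed, the left edges with $\theta-\delta<s<\theta$ then have excess at least $f(d^-)-f(d^--r'')$ at $d^-$.

The corresponding facts hold at the other end site, with both axes reversed. For $\xi_1\in(r',d_0-m)$, the sites between $q+1$ and $j\xi_1$ prefer up, with $\gamma_l\asymp\gamma$. The value $x_{q+1}$ can fall as far as $x_q\le\theta$. If $u(\xi_1)\ge\theta+\delta$, the relevant excess is at least $f(d^--r')-f(d^-)$. We write the arguments that use these facts for the end site $-1$, and for the first kind of trapped utility.

### 5.2. Limits on the speed

Let $\tau=\inf\{n:V(X_n)>d_1\}$.

**Lemma 5.** *(i) For any schedule, $v'\in(v,d_1]$ and $N=o(j^3)$, we have $\Pr(\max_{n\le N}V(X_n)>v')\to0$.*

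*(ii) If $\beta_n=n^\alpha$ with $\alpha>1/3$, then $\Pr(\tau<\infty)\to0$. If $\beta_n=Bj$ with $B$ large enough, then $\Pr(\tau\le j^4)\to0$.*

**Proof.** (i) Take a small $\delta<v'-v$. Choose a $C^2$ function $\phi$ that vanishes near the assessed points and within $2\delta$ of $v'-m$, is nonpositive to the left of $v'-m$, and is nonnegative to its right. Since $f'$ is Lipschitz and $f'(m)=0$, we can arrange that
$$\int_{-1}^1|\phi(r)-f'(v'-r)|\,dr\le C\delta^2 .$$
Then $Z=j^{-1}\sum_l\phi(l/j)x_l$ is within $C\delta^2+o(1)$ of $H(x,v')$. By (3.1), during an upcrossing of $[v'-\delta,v']$ by $V$, the steps that start in this interval must raise $Z$ by at least $c\delta$.

For such a step, (5.3) and summation by parts give $\mathbb E\Delta Z\le C_\delta j^{-3}$. Also $\mathbb E(\Delta Z)^2\le C_\delta j^{-3}\sum_l\ell_l^2\le C_\delta j^{-3}$. Doob's inequality, applied to the martingale part of the sum of these steps, proves (i).

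(ii) Fix $v'\in(v,d_1)$ and $n_1=\lceil j^3/\log j\rceil$. Step $n$ preserves the measure $e^{-\beta_nV}\lambda$. By induction, the law of $X_n$, restricted to paths with $V\le v'$ before time $n$, has density at most $e^{Mj+\beta_n(v'-V)}$. By (i), the paths discarded before $n_1$ have probability $o(1)$.

Set $v_{n_1}=v'+(Mj+2\log n_1)/\beta_{n_1}$ and $v_{n+1}=v_n+2/(n\beta_{n+1})$. From time $n_1$ on, discard a path when $V(X_n)>v_n$. On $\{V\le v_n\}$,
$$n^{-2}e^{\beta_n(v_n-V)}\le(n+1)^{-2}e^{\beta_{n+1}(v_{n+1}-V)}.$$
Hence the remaining density at time $n$ is at most $n^{-2}e^{\beta_n(v_n-V)}$, and the mass discarded then is at most $n^{-2}$. For the first schedule, $\sup_nv_n=v'+o(1)$. For the second, $v_n\le v'+M/B+o(1)$ when $n\le j^4$. $\square$

**Lemma 6.** *Fix $\xi_1\in(d_1-m,\xi)$, and put $\sigma_n=j^{-2}(j+\beta_n)^{-1}+j^{-6}$. Suppose that $\sum_{n\le N}\sigma_n$ is bounded by a deterministic sequence tending to zero. Then, with probability tending to one, $X_n(\xi_1)\le\theta-\eta/2$ for all $n\le N\wedge\tau$.*

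**Proof.** Let $\phi_l=(l/j-\xi_1)_+^4(\xi-l/j)_+^4$ and $Z=\sum\phi_lx_l/\sum\phi_l$. Then $x(\xi_1)\le Z$, and initially $Z\le\theta-\eta$.

Write $z_l=x_l-x_{l-1}$ and $\omega(z)=z\min(1,\gamma z)$. Where $\phi_l>0$, an upward move of size $t$ is accepted with probability at most $e^{-c\gamma t}$. Consequently, for some $c_1>0$,
$$\mu_l\le\frac{z_{l+1}-z_l}2-3c_1\frac{z_{l+1}\,\omega(z_{l+1})}{z_l+z_{l+1}}
\le\frac{z_{l+1}-z_l}2-c_1\Big[\omega(z_{l+1})-\tfrac12\omega(z_l)\Big]. \tag{5.6}$$
The second inequality is immediate if $z_l\le2z_{l+1}$. Otherwise the last bracket is nonpositive.

Fix $\Lambda>0$. Since $|\Delta Z|\le C/j$,
$$\mathbb Ee^{\Lambda\Delta Z}-1\le\frac{\Lambda\,\Sigma}{p\sum\phi_l},\qquad
\Sigma=\sum_l\phi_l\mu_l+\frac{C\Lambda}j\sum_l\phi_l(z_l^2+z_{l+1}^2).$$
By (5.3) and summation by parts, $\Sigma\le C_\Lambda/j$.

If $\gamma\ge1$, use instead (5.6) and $z^2\le\omega(z)$, and collect the terms containing each $z_l$. Indices within a fixed distance of $j\xi_1$ or $j\xi$ contribute $O(j^{-4})$. If that distance is large enough, $\phi_{l-1}/\phi_l$ is as close to $1$ as we wish at the other indices in the support. Each of them then contributes at most
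$$\tfrac12|\phi_l-\phi_{l-1}|\,z_l-\tfrac14c_1\phi_l\,\omega(z_l).$$
This is nonpositive if $\gamma z_l\ge1$. Otherwise it is at most $C|\phi_l-\phi_{l-1}|^2/(\gamma\phi_l)\le C/(j^2\gamma)$. Thus $\Sigma\le C_\Lambda(\beta^{-1}+j^{-4})$.

It follows that $\exp(\Lambda Z_n-C_\Lambda\sum_{i\le n}\sigma_i)$, stopped at $\tau$, is a supermartingale. The probability that $Z$ rises by $\eta/2$ is at most $\exp(-\Lambda\eta/2+o(1))$, and $\Lambda$ is arbitrary. $\square$

### 5.3. Dissipation of free energy

For a bounded probability density $\rho$ with respect to $\lambda$, put $\pi=e^{-\beta V}\lambda$ and $g=(\rho e^{\beta V})^{1/2}$. Define
$$D^l=\frac12\int\frac1{\ell_l}\int(g(y)-g(x))^2e^{-\beta\max\{V(x),V(y)\}}\,dy_l\,\lambda(dx),\qquad D=\sum_lD^l,$$
where $y$ runs over the fibre of $x$ at $l$. Write $D_n$ for this quantity when $\rho$ is the density $\rho_n$ of $X_n$ and $\beta=\beta_{n+1}$.

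**Lemma 7.** *For a deterministic nondecreasing schedule, $\rho_n\le e^{Mj+\beta_n(1-V)}$. If $\beta_N\ge j$, then*
$$\sum_{n=N}^{3N}D_n\le Cj\beta_{3N+1}.$$

**Proof.** The density bound follows by induction, as in Lemma 5.

The transition operator $P$ is self-adjoint on $L^2(\pi)$. It is also positive semidefinite. Indeed, on a fibre its off-diagonal part is a multiple of the kernel $\min\{e^{-\beta V(x)},e^{-\beta V(y)}\}$, and $\min\{a,b\}=\int_0^\infty1_{t<a}1_{t<b}\,dt$.

Under any probability measure, $\operatorname{Ent}(g^2)\ge\operatorname{Var}(g)$ for $g\ge0$. To see this, normalize $g^2$ and use $\log g\ge1-1/g$. Applying this inequality under $P(x,\cdot)$ and integrating gives
$$\int g^2\log g^2\,d\pi-\int P(g^2)\log P(g^2)\,d\pi\ge\langle g,(1-P^2)g\rangle_\pi\ge\langle g,(1-P)g\rangle_\pi=D/p .$$
Let $F_n=\int\rho_n(V+\beta_{n+1}^{-1}\log\rho_n)\,d\lambda$. Since entropy relative to $\lambda$ is nonnegative,
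$$0\le F_{n+1}\le F_n-D_n/(p\beta_{n+1}).$$
The density bound gives $F_N\le1+M$. Summing proves the lemma. $\square$

We next show that an edge with positive excess causes dissipation. To each edge we attach a *route*, which is an ordered list of sites together with a direction.

- (a) For a left edge with $s<\theta$, let $i$ be the first index with $x_i\ge s$. Raise the sites $i-1,i-2,\dots,jA_s^*+2$.
- (b) For a left edge with $s>\theta$, define $i$ in the same way. Lower the sites $i,i+1,\dots,-2$.
- (c) For a right edge, let $i$ be the last index with $x_i\ge s$. Lower the sites $i,i-1,\dots,jA_s'^*+2$.

A *pass* moves these sites by $1/\beta$, one after another. If the first value on the route is farther than $\nu/\beta$ from $s$, then $\nu$ passes stay in $E$, and no value crosses $s$. By (5.1), a pass decreases $H(\cdot,d)$ by $\beta^{-1}(\text{excess}+O(1/j))$. The *resistance* of a route is the sum of $1+\gamma_l\ell_l$ over its sites.

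**Lemma 8.** *Let $j\le\beta\le j^3$, let $1\le\nu\le\log j$ be an integer, and fix $\varepsilon_1>0$. Choose a side and a level $s$. The level may be constant, or a function of one fixed coordinate that is not on the route. Suppose that, for every $x$ in a Borel set $\mathcal A\subset\{V\le d_1\}$:*

- *the edge has excess at least $\varepsilon_1$ at $V(x)$;*
- *the first value on its route is farther than $\nu/\beta$ from $s$;*
- *the route has resistance at most $R$.*

*Then*
$$\int_{\mathcal A}\rho\,d\lambda\le2e^{-c\varepsilon_1\nu}+C\nu^2RD .$$

**Proof.** First consider an admissible move $x\mapsto y$ of size $1/\beta$, in a fixed direction, at site $l$. Average
$$(g(y)-g(x))^2\le2(g(z)-g(x))^2+2(g(z)-g(y))^2$$
over the points $z$ of the fibre within $\ell_l/(1+\gamma_l\ell_l)$ of $x$. These points form an interval of at least that length. The values of $\beta V$ at $x,y,z$ differ by $O(1)$. Hence, integrating over the admissible $x$ with $V(x)\le d_1+o(1)$,
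$$\int\frac{(g(y)-g(x))^2}{1+\gamma_l\ell_l}\,\pi(dx)\le CD^l. \tag{5.7}$$

Let $Tx$ be the result of $\nu$ passes. By (5.2), $\beta V(Tx)\le\beta V(x)-c\varepsilon_1\nu$, and every intermediate point $y$ satisfies $\beta V(y)\le\beta V(x)+C$. Each $\gamma_l\ell_l$ changes along the way by $O(\nu/j)$.

The level and the route are unchanged by the moves. The starting point can therefore be recovered from an intermediate point, given the number of the pass and the site about to move. Thus $T$ and each intermediate map are injective, piecewise translations, and preserve $\lambda$.

Now integrate $g(x)^2\le2g(Tx)^2+2(g(Tx)-g(x))^2$ over $\mathcal A$ with respect to $\pi$. The first term contributes at most $2e^{-c\varepsilon_1\nu}$. By the Cauchy–Schwarz inequality,
$$(g(Tx)-g(x))^2\le2\nu R\sum_{\text{moves}}\frac{(\Delta g)^2}{1+\gamma_l\ell_l}.$$
Applying (5.7) to each pass and each site completes the proof. $\square$

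Every route has resistance at most $C(j+\gamma)$. This bound is adequate when $\beta\le j^2$, which corresponds to $\alpha\le1/2$. For larger $\beta$, the next lemma shows that only the end sites can have large resistance.

**Lemma 9.** *Let $j\le\beta\le j^3$. Outside a set of $\rho$-probability at most $8jD+o(1)$, every $x$ with $V(x)\le d_1$ has the following property. All its routes have resistance at most $Cj\log^2j$, except possibly those of type (a) starting at $-1$ and those of type (b) starting at $q+1$.*

**Proof.** Let $h_l$ be the distance from $x_l$ to the preferred end of its fibre, with $h_l=0$ if $\gamma_l=0$. Suppose that $\gamma_lh_l\ge\log^2j$ and $h_l\ge\ell_l/j$. For $y$ within $h_l/2$ of the preferred end,
$$\rho(x)\le2(g(y)-g(x))^2e^{-\beta V(x)}+2e^{-c\log^2j}\rho(y).$$
Average over these $y$ and integrate over $x$. The event just described has probability at most $8jD^l+4je^{-c\log^2j}$. Outside the union of these events,
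$$\sum_l\gamma_lh_l\le p\log^2j+C\gamma/j\le Cj\log^2j. \tag{5.8}$$

Consider a site $l$ with $\gamma_l>0$ on a nonexceptional route. Let $l'$ be the neighbour that limits its motion in the nonpreferred direction, and put $z=|x_l-x_{l'}|$. Then $\ell_l\le h_l+z$.

The index $l'$ is a site, and its own bounds do not prevent it from moving to $x_l$. We check this for each type of route.

- On a route of type (a), a site preferring up has $l'>jA_s^*$, so any upper bound at $l'$ is at least $s>x_l$. A site preferring down has $q<l'<0$.
- On a route of type (b), we always have $q<l'<0$.
- On a route of type (c), $l'>jA_s'^*$, so any lower bound at $l'$ is below $s\le x_l$.

If $l'$ has the same preference as $l$, it follows that $z=h_{l'}$, and (5.1) gives $\gamma_l\le\gamma_{l'}+C\beta/j^2$. Otherwise (5.1) gives $\gamma_l\le C\beta/j^2$. In both cases,
$$\gamma_l\ell_l\le\gamma_lh_l+\gamma_{l'}h_{l'}+Cz\beta/j^2 .$$
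Sum over the route, using (5.8) and $\beta\le j^3$. $\square$

The bound (5.7) is too weak at the end sites, because it credits a rare accepted move with a displacement of only $1/\beta$. Such a move typically has size $j/\beta$. We show that the space it opens behind the end site lasts until the next such move. Routes can then start inside this space.

**Lemma 10.** *Let $\beta_n=n^\alpha$ with $1/3<\alpha<1$, and suppose $j^{1+\delta}\le\beta_N\le j^{3-\delta}$ for a fixed $\delta>0$. Fix $\varepsilon_1>0$ and put*
$$J=\{x_{-1}\le\theta-\varepsilon_1\}\cup\{x_{q+1}\ge\theta+\varepsilon_1\}.$$
*There is an integer $t\le N$ such that, uniformly for $N\le n\le2N$,*
$$\Pr(X_n\in J)\le Cj\log^4j\,D_{n+t}+o(1).$$

**Proof.** We treat the first set in $J$. Constants may depend on $\varepsilon_1$. On $[N,3N+1]$, the inverse temperature varies by a bounded factor. Put
$$\gamma=\beta_N/j,\quad\kappa=\gamma\log j,\quad L=\sqrt\kappa,\quad L'=\lceil L\log^2j\rceil,\quad t=\lceil p\kappa\rceil .$$
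Then $t\le N$ and $L'\le j^{1-\delta/3}$. Define $z_i=x_{-i}-x_{-i-1}$ and
$$S=\sum_{i=1}^{L'}\phi_iz_i,\qquad\phi_i=\frac1{\cosh((i-\frac12)/L)},\qquad\Psi=e^{-\kappa S}.$$
We have $\phi_0=\phi_1$. The first and second differences of $\phi$ at $i$ are $O(\phi_i/L)$ and $O(\phi_i/L^2)$. Since $\phi_{L'}$ is smaller than every power of $1/j$, all boundary terms at $L'$ below are $O(j^{-10})$.

*Moves behind the end site.* Suppose $V(x)\le d_1$. The sites $-2,\dots,-L'-1$ prefer down. Raising $x_{-i-1}$ by $y$ changes $S$ by $(\phi_{i+1}-\phi_i)y$. Write $\mathbb E_l$ for expectation given that site $l$ is chosen. By (5.3) and summation by parts,
$$\sum_{l\le-2}\mathbb E_l\Delta S\ge\tfrac12\sum_{i=1}^{L'}z_i(\phi_{i+1}-2\phi_i+\phi_{i-1})-O(j^{-10})\ge-\frac{CS}{L^2}-O(j^{-10}).$$
Up to the same boundary terms, $|\Delta S|\le CS/L$ and $\sum_{l\le-2}\mathbb E_l(\Delta S)^2\le CS^2/L^2$. Taylor's formula gives
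$$\sum_{l\le-2}\mathbb E_l\Delta\Psi\le\frac C{L^2}(1+\kappa S)^2e^{-\kappa S/2}\le\frac C\kappa .$$

*Moves of the end site.* Suppose also that $x_{-1}\le\theta-\varepsilon_1/2$. With probability at least $c/\gamma$, a rise of size between $1/\gamma$ and $2/\gamma$ is proposed and accepted. This at least halves $\Psi$, and no rise increases $\Psi$. Falls contribute at most
$$\frac2{\varepsilon_1}\int_0^{z_1}e^{-\kappa\phi_1(z_1-y)}\,dy\le\frac C\kappa$$
to $\mathbb E_{-1}\Delta\Psi$. Altogether,
$$\mathbb E\Delta\Psi\le\frac1{p\gamma}\Big(-c\Psi+\frac C{\log j}\Big). \tag{5.9}$$

Start at time $n$ with $x_{-1}\le\theta-\varepsilon_1$. Discard the paths on which $V>d_1$ or $x_{-1}>\theta-\varepsilon_1/2$ at some time in $[n,n+t]$. By Lemma 5 and (5.4), their probability is $o(1)+O(\log j/\gamma)$. Iterating (5.9), the expectation of $\Psi(X_{n+t})$ over the remaining paths is at most $j^{-c}+C/\log j$. Therefore
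$$\Pr\big((X_n)_{-1}\le\theta-\varepsilon_1\big)\le\Pr(X_{n+t}\in G)+o(1),$$
where $G=\{V\le d_1,\ x_{-1}<\theta,\ S\ge1/\kappa\}$.

*Routes from the open space.* Let $x\in G$ have the property in Lemma 9. For $0<U<1/\kappa$, consider the left edge of level $s=x_{-1}-U$. Since $x_{-1}-x_{-L'-1}\ge S$, this edge is within $o(1)$ of $0$. By $(H_3)$, its excess is at least $c$. Its route avoids $-1$, and so has resistance at most $Cj\log^2j$.

Take $\nu=\lfloor\log j\rfloor$. The first value on the route is within $\nu/\beta$ of $s$ for a fraction at most $L'\nu\kappa/\beta=o(1)$ of the values of $U$. Apply Lemma 8 for each $U$, average over $U$, and add the exceptional probability in Lemma 9. This gives $\Pr(X_{n+t}\in G)\le Cj\log^4j\,D_{n+t}+o(1)$. $\square$

### 5.4. Proofs of the theorems

We begin with an observation used for both upper bounds. If $d^-+\varepsilon<V(x)\le d_1$, Proposition 2 shows that the excesses at $V(x)$ have integral $-H(u^*,V(x))\ge c\varepsilon$. They are bounded by $f(m)$. Hence there is $\varepsilon_1>0$, depending on $\varepsilon$, such that
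$$\text{the edges with excess at least }\varepsilon_1\text{ have measure at least }4\varepsilon_1. \tag{5.10}$$
The edges whose level is within $\nu/\beta$ of some $x_l$ have measure at most $Cj\nu/\beta$.

**Proof (Theorem 4).** Part (i) follows from Lemma 5(i), Lemma 6 and (5.5), since $\sigma_n\le2j^{-3}$.

(ii) When $\beta=Bj$, every route has resistance at most $Cj$ for large $j$. Take $B\ge C\nu/\varepsilon_1$. Integrating Lemma 8 over the levels and the two sides, and using (5.10), we obtain
$$\varepsilon_1\Pr\big(d^-+\varepsilon<V(X_n)\le d_1\big)\le4e^{-c\varepsilon_1\nu}+C\nu^2jD_n .$$
By Lemma 7, some $n\in[N,3N]$ satisfies $jD_n\le CBj^3/N$. Choose $\nu$ large, then $B$ large, then $N/j^3$ large. Lemma 5(ii) completes the proof.

(iii) At $d^-$, every left edge in $[r',r'/2]$ has excess at least $c$, by $(H_1)$ and $(H_3)$. Thus $V(x)\le d^-+\varepsilon$ implies $x(r'/2)-x(r')\le C\varepsilon$.

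Under $\lambda$, given the other coordinates, $x_{q+1},\dots,x_{-1}$ are the order statistics of independent uniform variables on $[x_q,1]$. This interval has length at least $1-\theta$. Hence
$$\lambda(V\le d^-+\varepsilon)\le2^j(C\varepsilon)^{|q|/2-1}\le e^{-(M+3)j}$$
for small $\varepsilon$. For $n\le e^j$ we have $\beta_n\le j$, so Lemma 7 gives $\rho_n\le e^{(M+1)j}$. A union bound over $n$ proves (iii). $\square$

**Proof (Theorem 3).** (i) If $N=o(j^{2/(1-\alpha)})$, then
$$\sum_{n\le N}\sigma_n\le Cj^{-2}N^{1-\alpha}+Nj^{-6}\to0 .$$
Lemmas 5 and 6 and (5.5) give $\Pr(T_\varepsilon\le N)\to0$.

Now take $N=\lceil j^{2/(1-\alpha)+\zeta}\rceil$ with $\zeta>0$ small. Since $1<2\alpha/(1-\alpha)<3$, Lemma 10 applies. Let $\nu=\lfloor\log j\rfloor$.

Consider $x\notin J$ with $d^-+\varepsilon<V(x)\le d_1$ and with the property in Lemma 9. From the edges in (5.10), remove the left edges with $|s-\theta|\le\varepsilon_1$ and all edges whose level is within $\nu/\beta$ of a value of $x$. The remaining edges have measure at least $\varepsilon_1$. Since $x\notin J$, none of their routes is exceptional. Integrating Lemma 8 over the edges, and adding the probabilities in Lemmas 5, 9 and 10, we get
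$$\Pr\big(V(X_n)>d^-+\varepsilon\big)\le C_\varepsilon\,j\log^4j\,(D_n+D_{n+t})+o(1)$$
uniformly for $N\le n\le2N$. By Lemma 7, the average of the right side over these $n$ is at most
$$C_\varepsilon\,j^2N^{\alpha-1}\log^4j+o(1),$$
which tends to zero. Thus $\Pr(T_\varepsilon\le2N)\to1$.

(ii) Let $N=\lceil j^{3/\min(\alpha,1)}\rceil$. As $\alpha>3/5$, both
$$\sum_{n\le2N}\sigma_n\to0\qquad\text{and}\qquad\sum_{n\ge N}\frac j{\beta_n^2}\to0. \tag{5.11}$$
By Lemmas 5 and 6, with probability tending to one, $\tau=\infty$ and $X_n(\xi_1)\le\theta-\eta/2$ for all $n\le2N$.

We next show that the end value has joined the plateau at some time in $[N,2N]$. Let $l_1=\lfloor j\xi_1\rfloor$ and $z_l=x_l-x_{l-1}$. Before $\tau$, each site $l$ with $l_1<l<0$ satisfies
$$\mu_l\le\frac C\gamma-\frac{z_l^2}{2(z_l+z_{l+1})}.$$
By the Cauchy–Schwarz inequality,
$$\sum_{l_1<l<0}\mu_l\le\frac{Cj}\gamma-\frac14(x_{-1}-x_{l_1})^2 .$$
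The sum of these coordinates stays in $[0,j]$, and $\gamma\ge j^2$ after time $N$. Summing over $N\le n<2N$, we find a deterministic $n_2$ in this range such that
$$\mathbb E\Big[1_{n_2<\tau}\big((X_{n_2})_{-1}-(X_{n_2})_{l_1}\big)^2\Big]\le C/j+Cj^2/N\to0 .$$

Hence $(X_{n_2})_{-1}\le\theta-\eta/3$ with probability tending to one. By (5.4), (5.11) and Markov's inequality, with probability tending to one this value stays below $\theta-\eta/6$ for ever after. Then $X_n(\xi_1)\le\theta-\eta/6$ for all $n$, and (5.5) completes the proof. $\square$

## 6. Discussion

Under $(H_1)$–$(H_4)$, the two schedules considered in [1] fail on fine grids for opposite reasons. The logarithmic schedule stays too hot for an exponentially long time. The linear schedule freezes the plateau before it reaches its optimal height. In both cases the computed range of optimal decisions is too short. The results suggest tying the inverse temperature to the grid: a sufficiently large multiple of $j$ gives the best possible order, $j^3$.

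The theorems have several limits. They do not cover $\alpha=3/5$ or $\alpha\le1/3$. They use the exact optimal decision of each piecewise linear utility, and not the further approximation of it used in [1]. They treat a plateau in the last assessment interval before the mode, and starting utilities whose optimal decision is below $d_1$. A condition such as trapping is needed for the lower bounds, since a run that starts near $u^*$ may succeed at once. For a general starting utility, it remains to determine the height at which the plateau first forms.
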